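# Optimization Flow Control: A Converse and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract—** Low and Lapsley showed that sources reacting to the sum of the link prices on their paths steer a network to the allocation of maximum aggregate utility. We determine which other reactions work. We keep their single-path model, in which each link has one price that is positive in equilibrium only at full utilization. A source's rate may be any positive, continuous, nonincreasing function of the prices on its path that decreases strictly in the highest price and vanishes as that price grows. The protocol must serve paths of one, two and three links.

We prove that equilibrium rates are unique on every network if and only if all sources combine prices by one common operation, built from rescaled sums and the maximum. These protocols maximize aggregate utility or are limits of protocols that do. In continuous time without delay, their rates converge from every initial state.

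Under an additional Lipschitz and nondegeneracy condition, every other protocol has a network whose only equilibrium is unstable. Its networks can also approximate any continuous vector field on a cube, from an open set of initial prices. In particular, some of them oscillate forever at every sufficiently small stepsize.

**Keywords—** Optimization flow control, congestion pricing, converse theorem, max-min fairness, instability, universality

## I. Introduction

The optimization theory of flow control [10], [14] starts from a utility maximization problem and derives a protocol. Each link adjusts a price according to its excess demand, and each source reacts to the sum of the prices on its path. The resulting guarantee holds for every topology and every population of sources. Low and Lapsley [14] also proposed reading the theory backwards, and regarding practical schemes as implementations of optimization algorithms. This has become a standard way to understand TCP [13].

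The backward reading assumes that sources react to a sum. They need not. A source may react to its most congested link, combine two congestion signals, or compete with sources that use a different signal. The theory does not say whether optimization is one of many ways to obtain a guarantee on every network, or the only way.

This paper shows that, for price-based protocols satisfying the conditions of Section II-C, it is the only way up to taking limits.

### A. Summary

We keep the link algorithm of [14] and let the rate of a source be a general decreasing function of the individual prices on its path. We assume neither utility functions nor a scalar path price.

Theorem 1 identifies the protocols whose equilibrium rates are unique on every network. In such a protocol the price axis contains a family of disjoint intervals, which we call layers. Two prices in the same layer are added, after a change of scale, and otherwise the larger price prevails. All sources must use the same layers and scales. A single layer covering the axis gives the scheme of [14], and no layers gives max-min flow control. We prove that every layered protocol converges globally in continuous time without delay, and that its allocations are limits of utility maximizers.

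Theorems 2 and 3 treat all remaining protocols, under a further regularity condition. Each has a network with exactly one equilibrium, which is unstable. Each is also universal: by choosing only paths, capacities and numbers of sources, one can make selected link prices obey any prescribed differential equation on a cube, to any accuracy. Thus a regular protocol either always converges or can approximate arbitrary dynamics.

Section II gives the model, and Sections III and IV state the results. Section V applies them to examples. The proofs are in three appendices.

### B. Scope

As in [14], routes are fixed, every link on a path sees the source rate, and a link keeps a single price. We do not treat per-flow scheduling, or links that signal congestion in equilibrium while below capacity.

The necessity part of Theorem 1 concerns equilibria only. It therefore applies to any source and link dynamics that have these equilibria. The networks constructed for Theorems 2 and 3 may be very large, and we do not claim that they are typical.

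### C. Related works

The closest work is that of Tang, Wang, Low and Chiang [21], continued in [22]. Their sources add up different functions of the link prices. They give networks with several equilibria, and prove uniqueness when the functions are sufficiently similar. These are examples and sufficient conditions within one family of source laws. We give a necessary and sufficient condition over general laws, and determine what can happen when it fails.

Peng et al. [18] characterize the multipath algorithms that have a utility function, taking additive path prices as given. Feeding back the maximum price was proposed in [23], and max-min fairness is obtained as a limit of utility maximization in [15]. Agarwal, Arun and Seshan [1] organize current protocols by their steady-state response and by the rule that combines signals along a path. They study the tradeoffs for given rules, whereas we derive the admissible rules.

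Our results have relatives in other fields. Potential games are necessary for equilibrium existence in cost sharing [8]. The cost classes that guarantee uniqueness and stability in splittable congestion games are characterized in [9]. Price adjustment in exchange economies can be unstable [19] and essentially arbitrary [6], and competing species can have arbitrary dynamics [20]. In those constructions the agents' characteristics are designed to produce the desired behavior. Here the source laws are given, and only the network may be chosen.

Several tools are borrowed. The passage from separability to additivity is in the spirit of [5], and is completed by the structure theorem of [12], [16]. The cycle-parity argument in Appendix II is of a kind used for chemical reaction networks [3]. Appendix III follows the idea of an analog computer, which is assembled from amplifiers and one nonlinear element.

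## II. The converse problem

### A. Protocols and networks

A *law* is a function $F:\mathbb R_+^k\to(0,\infty)$, for some $k\ge1$. It gives the rate of a source in terms of the $k$ prices on its path. A *protocol* $\mathcal F$ is a set of laws. Different laws may represent different path lengths, applications or implementations.

A *network* has a finite set $L$ of links with capacities $c_l>0$, and a finite set $S$ of sources. Source $s$ has a law $F_s\in\mathcal F$ and a path $L(s)$, which is any ordered list of distinct links of the right length. Let $S(l)$ be the set of sources using link $l$. At prices $p\in\mathbb R_+^L$, the rates and loads are

$$x_s(p)=F_s(p_l,\ l\in L(s)),\qquad y_l(p)=\sum_{s\in S(l)}x_s(p).$$

An *equilibrium* is a price vector such that, for all $l$,

$$y_l(p)\le c_l,\quad\text{with equality if }p_l>0.\tag{1}$$

The link algorithm of [14], in continuous time, is

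$$\dot p_l=[\,y_l(p)-c_l\,]^+_{p_l}.\tag{2}$$

Here $[z]^+_a$ equals $z$ if $a>0$, and equals $z^+=\max\{z,0\}$ if $a=0$. A *trajectory* is an absolutely continuous solution in $\mathbb R_+^L$. Differential equations and inequalities are understood to hold almost everywhere.

### B. Additive and layered protocols

Take a possibly empty family of disjoint open intervals $(\alpha_i,\beta_i)\subseteq(0,\infty)$, called *layers*, and increasing homeomorphisms $\phi_i:[\alpha_i,\beta_i)\to\mathbb R_+$. Define

$$a\oplus b=\begin{cases}\phi_i^{-1}\big(\phi_i(a)+\phi_i(b)\big)&\text{if }a,b\in(\alpha_i,\beta_i)\text{ for some }i,\\ \max\{a,b\}&\text{otherwise.}\end{cases}\tag{3}$$

This operation is known as an ordinal sum. It is continuous, commutative, associative and nondecreasing.

A protocol is *layered* if there is one operation (3) such that every $F\in\mathcal F$ has the form

$$F(p_1,\dots,p_k)=d_F(p_1\oplus\cdots\oplus p_k).\tag{4}$$

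Necessarily $d_F(a)=F(a,0,\dots,0)$. The protocol is *additive* if it is layered with the single layer $(0,\infty)$.

An additive protocol is optimization flow control with prices measured on the scale $\phi$. Indeed, under condition C1 below, $U_F'=\phi\circ d_F^{-1}$ defines an increasing, strictly concave utility on $(0,F(0)]$. Then (1) is the Kuhn–Tucker condition, with multipliers $\phi(p_l)$, for the problem

$$\max_{0<x_s\le F_s(0)}\ \sum_sU_{F_s}(x_s)\quad\text{subject to}\quad\sum_{s\in S(l)}x_s\le c_l,\quad l\in L.\tag{5}$$

It is essential that $U_F$ depends on the law and not on the network. Fitting utilities to one allocation on one network is much easier; compare [14, Theorem 4].

### C. Notations and assumptions

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $e_i$ for a coordinate vector. We use the following conditions.

**C1:** Every law is continuous and nonincreasing. It decreases strictly when a largest argument is raised, and tends to zero as its largest argument tends to infinity.

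**C2:** The protocol contains laws $f_1,f_2,f_3$ with one, two and three arguments, respectively.

**C3:** Every law is locally Lipschitz. For each $K$ there is $\mu>0$ such that $f_k(p+te_i)\le f_k(p)-\mu t$ whenever $k\le3$, $p_i=\max_jp_j$, $t\ge0$ and $p_i+t\le K$.

For example, $d(\sum_i p_i)$ and $d(\max_i p_i)$ satisfy C1 and C3 if $d$ is continuously differentiable, $d'<0$ and $d(\infty)=0$. Condition C1 does exclude demand functions that are clipped at a minimum or maximum rate over a range of prices. Condition C3 is not needed for Theorem 1.

Under C1, each network has a constant $K$ such that $y_l(p)<c_l$ whenever $p_l\ge K$. Hence trajectories are bounded in forward time. An equilibrium exists, by Brouwer's theorem applied to the projection of $p+y(p)-c$ onto $[0,K]^L$.

## III. Protocols that work on every network

We begin with the converse to optimization flow control.

**Theorem 1:** Under C1–C2, the following are equivalent.

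(a) On every network, all equilibria have the same rate vector.

(b) The protocol is layered.

(c) There are increasing, strictly concave utilities $U_F^n$, for $F\in\mathcal F$ and $n=1,2,\dots$, such that on every network the maximizers of (5) converge, as $n\to\infty$, to the rate vector of each equilibrium.

(d) On every network, the rates along all trajectories of (2) converge to one common vector.

If in addition $f_2$ is strictly decreasing in each argument, then (a)–(d) hold if and only if the protocol is additive. In that case one choice of utilities gives the equilibrium rates of every network exactly.

**Proof.** See Appendix I. ∎

**Remarks:**

1. In [14] a single number carries all the congestion information that a source needs. Theorem 1 shows that a source must not use more. If its steady-state rate depends on the prices in any way other than through (4), then on some network the equilibrium allocation is not unique.

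2. For additive protocols, (d) is a continuous-time counterpart of the convergence theorem of [14]. The proof for general layered protocols proceeds downward through the price levels, with a separate argument at each level.

3. The networks that establish necessity contain two links with the same sources and the same capacity. One might hope that a protocol that is not layered fails only through such coincidences. The next section shows that this is not so.

## IV. All other protocols

**Theorem 2:** Suppose C1–C3 hold and the protocol is not layered. Then some network has exactly one equilibrium, and this equilibrium is unstable under (2), in the sense of Lyapunov.

**Proof.** See Appendix II. ∎

To cover discrete updates and delays as well, we state the next result for the perturbed dynamics

$$\dot p_l=[\,y_l(p)-c_l+\xi_l(t)\,]^+_{p_l},\qquad\|\xi(t)\|\le\eta,\tag{6}$$

where $\xi$ is an arbitrary measurable error.

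**Theorem 3:** Suppose C1–C3 hold and the protocol is not layered. Let $V:[-1,1]^n\to\mathbb R^n$ be continuous, and let $\epsilon>0$. Then there exist a network with distinguished links $l_1,\dots,l_n$, positive constants $a,\delta,\kappa,\eta$, and a relatively open set $O\subseteq\mathbb R_+^L$ with the following properties.

(a) The map $\pi(p)=\big((p_{l_i}-a)/\delta\big)_{i=1}^n$ sends $O$ onto $(-1,1)^n$.

(b) For every solution of (6) with $p(0)\in O$, the function $u(t)=\pi(p(t/\kappa))$ satisfies

$$\|\dot u(t)-V(u(t))\|\le\epsilon$$

until $u$ first reaches the boundary of the cube, and for all time if it never does.

(c) Every link carries a source with law $f_1$.

**Proof.** See Appendix III. ∎

By (c), the behavior of the distinguished prices is visible in source rates.

Now consider the discrete algorithm

$$p_l(t+1)=[\,p_l(t)+\gamma(\hat y_l(t)-c_l)\,]^+.\tag{7}$$

As in the asynchronous model of [14], rates may be computed from convex combinations of past prices, and the load estimate $\hat y_l$ from convex combinations of past rates. We assume that all prices entering $\hat y_l(t)$ are at most $t_0$ steps old, and that $p(t)=p(0)$ for $t<0$. The synchronous algorithm is included.

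**Corollary 4:** Suppose C1–C3 hold and the protocol is not layered. There are a network and a nonempty relatively open set of initial prices from which the rates fail to converge, both under (2) and, for every $t_0$ and all sufficiently small $\gamma$, under (7).

**Proof.** Choose a planar field $V$ with angular velocity one that points strictly into the annulus $1/4\le\|u\|_2\le3/4$ on its boundary. Apply Theorem 3 with $\epsilon$ small, and start in $O$ with $u$ in the interior of the annulus. Then $u$ stays in the annulus and rotates forever. So the rate $f_1(p_{l_1})$ does not converge.

Interpolate (7) by assigning the price $[p_l(t)+\tau(\hat y_l(t)-c_l)]^+$ to time $\gamma t+\tau$, for $0\le\tau\le\gamma$. The result solves (6) with $\xi=\hat y-y(p)$. By C1 the laws are bounded and uniformly continuous. Prices therefore move by $O(\gamma)$ per step, and $\|\xi\|\le\eta$ for all small $\gamma$. ∎

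Thus, under C1–C3, convergence of the rates on every network forces a protocol to be layered, even if the limit is allowed to depend on the initial state.

Both theorems come from one mechanism. A large group of sources crossing two saturated links transmits small changes of load and of price from one link to the other. If the protocol is not layered, a chain of such groups can rescale price changes while preserving the size of load changes. Sources crossing three links can double load changes. Together they form an amplifier.

The law $f_3$ is therefore indispensable. For two trajectories $p,p'$ of (2),

$$\frac d{dt}\sum_l|p_l-p'_l|\le\sum_s\big(x_s(p)-x_s(p')\big)\sum_{l\in L(s)}\operatorname{sgn}(p_l-p'_l).$$

If no path has more than two links, each term on the right is nonpositive, so every equilibrium is stable.

## V. Fairness, coexistence, and combined signals

In the examples below, the laws are given for all path lengths, and $d$ is as in Section II-C.

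### A. Fairness

With no layers and a common demand function, (4) gives max-min fairness. Theorem 1 shows exactly how this criterion can be combined with utility maximization. For instance, take the single layer $(0,1)$ with $\phi(a)=a/(1-a)$. A source then adds the rescaled prices while they are all below one, and follows the highest price otherwise. The rates converge on every network.

### B. Coexistence

Suppose some sources use $d(\sum_ip_i)$ and others use $d(\max_ip_i)$. Each population is layered, but their union is not. Theorems 2 and 3 apply to the union.

Next suppose the second population uses $d(\sum_im(p_i))$, where $m$ is continuously differentiable, $m'>0$, $m(0)=0$ and $m(\infty)=\infty$. This is an instance of the model of [21]. Condition (4) requires $m(a+b)=m(a)+m(b)$. Hence any nonlinearity of $m$, however small, produces instability and universality on suitable networks, even though every link uses the same $m$.

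### C. Combined signals

A single population can also fail. For the law $d(\sum_ip_i+\max_ip_i)$, condition (4) would give $a\oplus b=\max\{a,b\}+\frac12\min\{a,b\}$. This operation is not associative, since $(1\oplus1)\oplus2=11/4$ while $1\oplus(1\oplus2)=3$. So two signals that are each safe on every network need not be safe when added.

## VI. Conclusion

Among price-based protocols satisfying C1–C2, uniqueness of the allocation on every network already implies a scalar path price, global convergence of the rates under (2), and utility maximization up to limits. Under C3, all other protocols can approximate arbitrary dynamics.

We have not determined whether C3 can be removed from Theorems 2 and 3, how small their networks can be, or whether all regular layered protocols tolerate bounded delays at small stepsizes.

## Appendix I: Proof of Theorem 1

Assume C1–C2. A *section* is a function $X(a,b)$ obtained from a law by letting two of its arguments vary, in either order, and fixing the others.

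By C1, $f_2(\cdot,0)$ is a homeomorphism from $\mathbb R_+$ onto $(0,f_2(0,0)]$. So the equation $f_2(a\oplus b,0)=f_2(a,b)$ defines a continuous nondecreasing operation on $\mathbb R_+$. We do not yet know that it has the form (3). The key property is

$$X(a,b)=X(a\oplus b,0)\quad\text{for every section }X\text{ and all }a,b\ge0.\tag{8}$$

**Lemma 1:** Statement (a) of Theorem 1 implies (8).

**Proof.** We first show that no sections $X,Y$ and points $u,u'\in\mathbb R_+^2$ satisfy

$$X(u')<X(u),\qquad Y(u')>Y(u).\tag{9}$$

Suppose otherwise, and write $X(u)=F(u,z)$, where $z$ lists the fixed arguments. For each $z_i$, give a source with law $F$ a side link of capacity $Nf_1(z_i)$, shared only with $N$ sources of law $f_1$. Take $N$ large. When the source sends at rate $x\in[0,F(0)]$, this link is exactly saturated at the price

$$z_i^N(x)=f_1^{-1}\big(f_1(z_i)-x/N\big).$$

This price is continuous and increasing in $x$, and tends uniformly to $z_i$ as $N\to\infty$. So the equation $x=F(u,z^N(x))$ has a unique solution $X_N(u)\in(0,X(u)]$. The function $X_N$ is continuous and nonincreasing, and $X_N\to X$ pointwise. Define $Y_N$ in the same way, and fix $N$ so that (9) holds for $X_N$ and $Y_N$.

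Let $u''=u'+t(1,1)$ for $t\ge0$, and consider

$$\frac{Y_N(u'')-Y_N(u)}{X_N(u)-X_N(u'')}.$$

The denominator is always positive. The ratio is positive at $t=0$, and negative for large $t$ by C1. So it equals $n/m$ for some $t$ and some positive integers $n,m$. For that $t$,

$$nX_N(u)+mY_N(u)=nX_N(u'')+mY_N(u'').$$

Take two links with this common value as their capacity. Route $n$ sources of the first kind and $m$ of the second through both, each with its own side links. Both $u$ and $u''$ extend to equilibria, and their rates differ. This contradicts (a), so (9) is impossible.

Now compare any section $X$ with the section $f_2$. If $q>a\oplus b$, then $f_2(q,0)<f_2(a,b)$, so $X(q,0)\le X(a,b)$. Likewise $X(q,0)\ge X(a,b)$ if $q<a\oplus b$. Continuity gives (8) when $a\oplus b>0$. If $a\oplus b=0$, then $a=b=0$ by C1, and (8) is trivial. ∎

**Lemma 2:** If (8) holds, the protocol is layered.

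**Proof.** By definition $a\oplus0=a$. Put $\psi(b)=0\oplus b$. Applying (8) to $X(a,b)=f_2(b,a)$ gives $b\oplus a=\psi(a\oplus b)$. With $a=0$ this reads $b=\psi(\psi(b))$. A nondecreasing involution is the identity, so $\oplus$ is commutative.

Applying (8) twice to $f_3$, in two different orders, gives

$$f_3\big((a\oplus b)\oplus q,0,0\big)=f_3(a,b,q)=f_3\big(a\oplus(b\oplus q),0,0\big).$$

So $\oplus$ is associative, by C1. Repeated use of (8) gives (4).

Since $a\oplus b\ge\max\{a,b\}$, the operation extends continuously to $[0,\infty]$. We now use the structure theorem of Mostert–Shields and Ling [16], [12]. It states that a continuous, commutative, associative, nondecreasing operation on $[0,\infty]$ with identity $0$ has the following form. There are disjoint open intervals $(\alpha_i,\beta_i)$ and continuous strictly increasing maps $\phi_i:[\alpha_i,\beta_i]\to[0,\infty]$, with $\phi_i(\alpha_i)=0$, such that

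$$a\oplus b=\phi_i^{-1}\big(\min\{\phi_i(a)+\phi_i(b),\ \phi_i(\beta_i)\}\big)$$

on each square $[\alpha_i,\beta_i]^2$, and $a\oplus b=\max\{a,b\}$ elsewhere.

If $\phi_i(\beta_i)$ were finite, then $a\oplus b=\beta_i$ for all $a,b<\beta_i$ close enough to $\beta_i$. For $\beta_i=\infty$ this contradicts the finiteness of $a\oplus b$. For finite $\beta_i$ it contradicts the strict decrease in C1. Hence $\oplus$ has the form (3). ∎

**Lemma 3:** Let the protocol be layered, and let $p^*$ be an equilibrium of a network, with rates $x^*$. If $p(t)$ is a bounded trajectory defined for all $t\in\mathbb R$, then its rates satisfy $x(t)\equiv x^*$.

**Proof.** Partition $\mathbb R_+$ into *cells*: the layers, and the single points that lie in no layer. Write $q_s=\bigoplus_{l\in L(s)}p_l$, so that $x_s=d_s(q_s)$ with $d_s$ strictly decreasing. By (3), $q_s$ lies in the same cell as the highest price on the path.

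Suppose some source has $x_s(t)\not\equiv x_s^*$. Let $J$ be the highest cell that contains $q_s^*$ for such a source. Let $S'$ consist of all sources with $q_s^*$ in or below $J$. Let $L'$ be the set of links they use, and put $S'(l)=S'\cap S(l)$.

Sources outside $S'$ have constant rate $x_s^*$. So, with $r_l=c_l-y_l(p^*)\ge0$,

$$y_l(t)-c_l=\sum_{s\in S'(l)}\big(x_s(t)-x_s^*\big)-r_l,\qquad l\in L'.\tag{10}$$

Since $q_s\ge p_l$, the right side is at most $E_l(p_l(t))$, where

$$E_l(a)=\sum_{s\in S'(l)}\big(d_s(a)-x_s^*\big)-r_l$$

is continuous and decreasing. We claim that

$$p_l(t)>0\quad\Longrightarrow\quad E_l(p_l(t))\ge0.\tag{11}$$

Otherwise, pick $0<a<p_l(t)$ with $E_l(a)<0$. Then $\dot p_l\le E_l(a)$ whenever $p_l\ge a$, so $p_l$ is unbounded in backward time. This proves (11). It follows that

$$p_l(t)\le\max_{s\in S'(l)}q_s^*,\qquad l\in L',\ t\in\mathbb R.\tag{12}$$

We now show that $q_s(t)\equiv q_s^*$ whenever $q_s^*\in J$, which contradicts the choice of $J$.

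*Case 1: $J=\{\beta\}$.* By (12), $q_s(t)\le\beta$ for $s\in S'$. This settles the case $\beta=0$, so let $\beta>0$.

Call $l\in L'$ *tight* if $E_l(\beta)\ge0$. Equivalently, $r_l=0$ and $q_s^*=\beta$ for all $s\in S'(l)$. On a tight link every term of (10) is nonnegative, so $p_l$ is nondecreasing.

Let $q_s^*=\beta$. Some link of $s$ has $p_l^*=\beta$, and this link is tight. Since its price is bounded, (10) shows that the nonnegative function $x_s-x_s^*$ is integrable over $\mathbb R$. Choose $t_n\to-\infty$ with $x_s(t_n)\to x_s^*$ and $p(t_n)\to\bar p$.

Then $\bar q_s=\beta$, so $\bar p_j=\beta$ for some $j\in L(s)$. By (11) and continuity, $j$ is tight. Its price is nondecreasing, is at most $\beta$, and tends to $\beta$ along $t_n$. Hence $p_j\equiv\beta$ and $q_s\equiv\beta$.

*Case 2: $J=(\alpha,\beta)$.* Extend the function $\phi$ of this layer by zero on $[0,\alpha]$. By (12), the prices on $L'$ stay in a compact subset of $[0,\beta)$. For such prices, $\phi(q_s)=\sum_{l\in L(s)}\phi(p_l)$ when $s\in S'$. Define

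$$W(p)=\sum_{s\in S'}\big(\phi(q_s)-\phi(q_s^*)\big)(x_s^*-x_s)+\sum_{l\in L'}r_l\phi(p_l).$$

All terms are nonnegative. Moreover, $W(\bar p)=0$ exactly when $\phi(\bar q_s)=\phi(q_s^*)$ for all $s\in S'$ and $r_l\phi(\bar p_l)=0$ for all $l\in L'$. For any such $\bar p$, put

$$\Phi(p)=\sum_{l\in L'}\int_{\bar p_l}^{p_l}\big(\phi(a)-\phi(\bar p_l)\big)\,da\ \ge0.$$

The projection in (2) acts only at $p_l=0$, where $\phi(p_l)-\phi(\bar p_l)\le0$. So (10) gives

$$\dot\Phi\le\sum_{l\in L'}\big(\phi(p_l)-\phi(\bar p_l)\big)(y_l-c_l)=-W(p).\tag{13}$$

Taking $\bar p=p^*$ shows that $W(p(t))$ is integrable over $\mathbb R$. Hence there are times $t_n\to-\infty$ along which $p(t_n)$ converges to a zero of $W$. Now use this zero as $\bar p$ in (13). For every $t$,

$$\int_{t_n}^tW(p(\tau))\,d\tau\le\Phi(p(t_n))\to0.$$

So $W(p(t))\equiv0$. If $q_s^*\in J$, then $\phi(q_s(t))=\phi(q_s^*)>0$, and hence $q_s(t)=q_s^*$. ∎

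**Proof of Theorem 1.** Lemmas 1 and 2 show that (a) implies (b). Clearly (c) implies (a). So does (d), because equilibria are constant trajectories.

*(b) implies (d).* Fix an equilibrium with rates $x^*$. Suppose the rates of some trajectory stay away from $x^*$ along times $t_n\to\infty$. The translates $p(t_n+\cdot)$ are bounded and uniformly Lipschitz, so a subsequence converges locally uniformly on $\mathbb R$.

For nonnegative Lipschitz functions, (2) is equivalent to

$$p_l(t')-p_l(t)\ge\int_t^{t'}(y_l-c_l)\,d\tau\quad(t<t'),$$

with equality when $p_l>0$ on $[t,t']$. This property passes to the limit. The limit is therefore a bounded trajectory on $\mathbb R$ with $x(0)\ne x^*$, contrary to Lemma 3.

*(b) implies (c).* Every continuous, commutative, associative, nondecreasing operation on $[0,1]$ with identity $0$ is a uniform limit of operations $\phi^{-1}(\phi(a)+\phi(b))$, where $\phi:[0,1]\to[0,\infty]$ is an increasing homeomorphism [17]. After a change of scale, this gives single-layer operations $\oplus_n$, with layer $(0,\infty)$, that converge to $\oplus$ uniformly on bounded sets.

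Replace $\oplus$ by $\oplus_n$ in (4). The resulting protocols are additive; let $U_F^n$ be their utilities. On a given network, choose an equilibrium $p^n$ of each. Its rates solve (5).

The new laws are at most $d_F(\max_i p_i)$, so the $p^n$ are bounded. The new laws also converge locally uniformly, so every limit point of $p^n$ is an equilibrium of $\mathcal F$. By (d), all such equilibria have the same rates. This proves (c).

Finally, let $f_2$ be strictly decreasing in each argument, and let the protocol be layered. If some $b>0$ lay in no layer, then $a\oplus b=b$ for all $a\le b$, which is impossible. So the disjoint open layers cover $(0,\infty)$, and there is only one. ∎

## Appendix II: Proof of Theorem 2

In this appendix and the next, C1–C3 hold and the protocol is not layered.

It is convenient to work with *weighted networks*. Such a network has nodes $v$, with capacities $c_v>0$ and rational gains $\gamma_v>0$. It has classes $\sigma$, each with a law, a rational weight $n_\sigma>0$, and a list of nodes in which repetitions are allowed. Every node carries a class with law $f_1$.

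Let $R_{v\sigma}$ be the number of occurrences of $v$ in the list of $\sigma$. Let $x_\sigma(p)$ be the law of $\sigma$ evaluated on the prices of its list. The loads and dynamics are

$$y_v=\sum_\sigma R_{v\sigma}n_\sigma x_\sigma(p),\qquad\dot p_v=\gamma_v[\,y_v-c_v\,]^+_{p_v}.$$

**Lemma 4:** For each weighted network there are an ordinary network and a constant $\kappa>0$ as follows. Node $v$ is replaced by a set $L_v$ of links of equal capacity, each carrying a source with law $f_1$.

(i) If $p_l=p_v$ for all $v$ and all $l\in L_v$, then $y_l-c_l=\kappa\gamma_v(y_v-c_v)$ for $l\in L_v$.

(ii) At arbitrary prices, if $l,l'\in L_v$ and $p_l\ge p_{l'}$, then $y_l-y_{l'}\le f_1(p_l)-f_1(p_{l'})$.

**Proof.** Choose $m$ so that the numbers $|L_v|=m/\gamma_v$ are integers, each at least the length of the longest list. A *placement* of a class replaces each entry $v$ of its list by a link of $L_v$, using distinct links.

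Distribute $\nu n_\sigma$ sources equally over the placements of $\sigma$, with $\nu$ chosen so that all counts are integers. Put $\kappa=\nu/m$ and $c_l=\kappa\gamma_vc_v$. By symmetry, each link of $L_v$ carries $\kappa\gamma_vR_{v\sigma}n_\sigma$ sources of class $\sigma$. This gives (i).

For (ii), sources that use both $l$ and $l'$ cancel. Interchanging $l$ and $l'$ pairs the sources that use only $l$ with those that use only $l'$. Each pair contributes a nonpositive amount to $y_l-y_{l'}$, and at least one pair has law $f_1$. ∎

By (i), trajectories of the weighted network give trajectories of the ordinary one, after time is rescaled. By (ii), every equilibrium of the ordinary network is constant on each $L_v$, since $p_l>p_{l'}$ would give $c_l=y_l<y_{l'}\le c_l$. So the equilibria of the two networks correspond one to one.

An *arc* is a class together with positive *nominal prices* for its nodes, and two distinct nodes called its tail and head. The head occurs $r\in\{1,2\}$ times in the list. The tail and the remaining nodes, called *leaves*, occur once each. We require $x_\sigma$, as a function of the node prices, to be differentiable at the nominal prices, with a negative partial derivative at the tail. The *ratio* of the arc is

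$$h=\frac{\partial x_\sigma/\partial p_{\rm head}}{\partial x_\sigma/\partial p_{\rm tail}}\ \ge0.$$

A *closed chain* is a cyclic sequence of arcs in which the nominal price of each head equals that of the next tail.

**Lemma 5:** There is a closed chain with an odd number $m\ge3$ of arcs such that

$$\prod_ir_i=2,\qquad H:=\prod_ih_i<1.$$

Moreover, $f_1$ and $f_2(\cdot,0)$ are differentiable at all of its nominal prices.

**Proof.** For a law $F(a,b,z)$ with two chosen arguments $a,b$, put

$$J=\partial_aF\,\partial_bf_2-\partial_bF\,\partial_af_2,$$

with $f_2$ evaluated at $(a,b)$. By Rademacher's theorem, $J$ is defined almost everywhere. We claim that, for some law and some choice of arguments, $J\ne0$ on a set of positive measure.

Suppose not. By C3, $f_2$ decreases at a locally uniform rate in the direction $(1,1)$. So the map

$$\Theta(a,b)=\big(f_2(a,b),\,a-b\big)$$

is injective and bi-Lipschitz on bounded subsets of $\mathbb R_+^2$. It sends the open quadrant onto

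$$\Omega=\{(x,t):0<x<f_2(t^+,(-t)^+)\}.$$

Each slice of $\Omega$ at fixed $x$ is an interval.

For almost every $z$, the section $X=F(\cdot,\cdot,z)$ has $J=0$ almost everywhere. The function $Z=X\circ\Theta^{-1}$ is locally Lipschitz. Since $\Theta$ and its inverse preserve null sets, the chain rule holds almost everywhere and gives

$$J=(\partial_tZ)(\partial_af_2+\partial_bf_2).$$

Thus $\partial_tZ=0$ almost everywhere. So $Z$ is constant on almost every slice, and by continuity on every slice. The right endpoint of the slice through $\Theta(a,b)$ is $\Theta(a\oplus b,0)$. Hence $X(a,b)=X(a\oplus b,0)$. By continuity this holds for all $a,b,z$, so (8) holds. Lemma 2 then makes the protocol layered, a contradiction. The claim follows.

The set of $(a,b,z,a')$ with positive coordinates, $J\ne0$, and $a'$ strictly between $a$ and $b$ therefore has positive measure. Choose a point of it outside the finitely many null sets on which a derivative required in this lemma fails to exist.

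Let $(g_a,g_b)$ and $(\tilde g_a,\tilde g_b)$ be the negatives of the gradients of $F$ and $f_2$ in $(a,b)$. Name them so that $g_a\tilde g_b>g_b\tilde g_a\ge0$. They give an arc $a\to b$ and an arc $b\to a$. Both have $r=1$, and the product of their ratios is less than one.

This conclusion is symmetric in $a$ and $b$, so assume $a>a'>b$. By C3, $f_3(a,a',a')$ gives an arc $a\to a'$ with $r=2$, and $f_2(a',b)$ gives an arc $a'\to b$ with $r=1$. Follow $a\to a'\to b\to a$, and then repeat $a\to b\to a$ until the product of all ratios is below one. ∎

For a class that is differentiable at the nominal prices, put $g_\sigma=-\nabla x_\sigma$, and let $R_\sigma$ be its column of $R$. The negative Jacobian of the load at the nominal prices is then

$$A=\sum_\sigma n_\sigma R_\sigma g_\sigma^T.\tag{14}$$

**Proof of Theorem 2.** Join $N$ copies of the chain of Lemma 5 into a ring, with $N$ odd. Identify each head with the next tail, and keep all leaves distinct. Give every arc weight one and every node gain one.

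Add a class with law $f_1$ at each node. Its weight is a small rational $\varepsilon$ at ring nodes and $1/\varepsilon$ at leaves. Set the capacities equal to the loads at the nominal prices, which then form an equilibrium. By Lemma 4, it suffices to prove that this equilibrium of the weighted network is unique and unstable.

*Uniqueness.* Let $p,p'$ be equilibria, and suppose $\Delta=p'-p$ has nonempty support $I$. Changing one price at a time gives, for each arc,

$$x_\sigma(p')-x_\sigma(p)=-\sum_{v\in I}G_{v\sigma}\Delta_v,$$

where $G_{v\sigma}\ge0$, and $G_{v\sigma}=0$ whenever $R_{v\sigma}=0$.

For $v\in I$, condition (1) makes $y_v(p')-y_v(p)$ a nonnegative multiple of $\Delta_v$. The class with law $f_1$ contributes a strictly negative multiple of $\Delta_v$ to this difference. Hence

$$(D+RG^T)\Delta_I=0,$$

where $D$ is positive diagonal, and $R,G$ are restricted to rows in $I$ and to the columns of arcs. By the Cauchy–Binet formula,

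$$\det(D+RG^T)=\sum_{I'\subseteq I}\Big(\prod_{v\in I\setminus I'}D_{vv}\Big)\sum_{|\Sigma|=|I'|}\det R_{I'\Sigma}\,\det G_{I'\Sigma}.$$

The nonzero terms in both minors correspond to perfect matchings between $I'$ and $\Sigma$ in the node–arc incidence graph. This graph has exactly one cycle, which passes through $mN$ nodes. Two distinct matchings therefore differ by a cyclic permutation of odd length $mN$, and so have the same sign.

Each product of minors is thus nonnegative. The term $I'=\emptyset$ is positive, so the determinant is positive. This contradicts $\Delta_I\ne0$.

*Instability.* Let $\omega^N=1$. The vectors that are multiplied by $\omega$ from one copy of the chain to the next form an invariant subspace of $A$. On it, $A$ acts as a matrix $A(\omega)$ indexed by the nodes of one copy.

Explicitly, $A(\omega)$ is (14) for the ring made of a single copy, with the head entries of $R_\sigma$ and $g_\sigma$ for the last arc multiplied by $\omega^{-1}$ and $\omega$, respectively. This formula is independent of $N$, and defines a continuous function on the unit circle.

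Multiply the leaf rows of $A(\omega)$ by $\varepsilon$ and let $\varepsilon\to0$. The limit is block triangular. Its leaf block is positive diagonal, by C3. Its ring block is a product of two cyclic bidiagonal matrices. Since $m$ is odd, that block has determinant

$$(1+2\omega^{-1})(1+H\omega)\prod_{i=1}^mg_{i,\rm tail}.$$

This is negative at $\omega=-1$. Fix $\varepsilon$ so that $\det A(-1)<0$. The real matrix $A(-1)$ then has a negative eigenvalue.

For large odd $N$, some $N$th root of unity is close to $-1$, so $A$ has an eigenvalue with negative real part. Near the equilibrium, which is interior, the deviation obeys $\dot\Delta=-A\Delta+o(\|\Delta\|)$. Lyapunov's theorem states that such an equation is unstable if $-A$ has an eigenvalue with positive real part [4, Ch. 13]. ∎

## Appendix III: Proof of Theorem 3

We first show that the protocol can synthesize any linear response. In the next lemma and its preparation, all nominal prices are positive points at which $f_1$ is differentiable.

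Let $P$ be a finite set of nodes with nominal prices, called *ports*. A *circuit* on $P$ is a finite family of classes, with positive real weights, on $P$ and a set $Q$ of internal nodes. We require each class to be differentiable at the nominal prices. We also require the block $A_{QQ}$ of (14) to have positive leading principal minors, in some ordering of $Q$. The *response* of the circuit is the Schur complement

$$A_{PP}-A_{PQ}A_{QQ}^{-1}A_{QP}.$$

Let $\mathcal K(P)$ be the closure of the set of responses. Let $a$ be the nominal price at which the chain of Lemma 5 starts.

**Lemma 6:** If all ports have nominal price $a$, then $\mathcal K(P)$ contains every real $P\times P$ matrix.

**Proof.** The following three rules hold for arbitrary nominal prices.

*Addition.* The set $\mathcal K(P)$ is a closed convex cone. Indeed, weights can be scaled, and circuits can be joined at their ports with their internal nodes kept disjoint. Unused ports can be added freely.

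*Elimination.* If $M\in\mathcal K(P)$ and $M_{vv}>0$, then the Schur complement of this entry lies in $\mathcal K(P\setminus\{v\})$. For an exact response, make $v$ the last internal node. The new leading minor is $M_{vv}\det A_{QQ}>0$, and Schur complements compose. The general case follows by continuity.

*Deletion.* A class with law $f_1$ shows that $e_ve_v^T\in\mathcal K(P)$. Adding $te_ve_v^T$, eliminating $v$ and letting $t\to\infty$ deletes row and column $v$.

For distinct ports $u,w$, put

$$T_{uw}(r,h)=(e_u-re_w)(e_u-he_w)^T.$$

After its leaves are deleted, an arc from $u$ to $w$ gives a positive multiple of $T_{uw}(-r,-h)$.

If $rh\ge0$, then the $(w,w)$ entry of $T_{uw}(r,h)+T_{wv}(r',h')$ is $1+rh>0$. A direct calculation shows that eliminating $w$ gives

$$\frac1{1+rh}\,T_{uv}(rr',hh').$$

Now connect two ports of nominal price $a$ by $j$ copies of the chain in series, and eliminate the intermediate nodes in order. The condition $rh\ge0$ is preserved at each step. Since each copy has an odd number of arcs,

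$$2^{-j}\big(e_u-(-2)^je_w\big)\big(e_u-(-H)^je_w\big)^T\in\mathcal K(P).$$

Let $j\to\infty$ through odd values and through even values. Since $H<1$, both $e_we_u^T$ and $-e_we_u^T$ belong to $\mathcal K(P)$.

Finally, eliminating an auxiliary port $w$ from $e_we_w^T+e_we_u^T+e_ue_w^T$ gives $-e_ue_u^T$. So the cone contains every matrix unit with both signs. ∎

We use two published results.

- If a real matrix $A$ has positive leading principal minors, there is a positive diagonal $\Gamma$ such that all eigenvalues of $\Gamma A$ have positive real part [7], [2]. By continuity, $\Gamma$ may be taken rational.
- If $\psi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then maps $u\mapsto C\psi(Bu+b)$ approximate any continuous map on a cube uniformly [11]. Here $B,C$ are matrices, $b$ is a vector, and $\psi$ acts on each coordinate.

**Proof of Theorem 3.** Constants are fixed in the order in which they appear. We define a region by the bounds (16), (18), (19) and (21), and prove estimates that hold while the state is in this region and $\|u\|\le1$. At the end we show that the state can leave only through $\|u\|=1$.

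*Step 1: the target system.* Let $x_0=f_2(a,0)$, and let $-g$ be the derivative of $f_2(\cdot,0)$ at $a$. By C3, $g>0$. Let $\psi$ be the inverse of $w\mapsto w+gw^+$. It is 1-Lipschitz and not a polynomial. Choose $B,b,C$ so that

$$\|C\psi(Bu+b)-V(u)\|\le\epsilon/2\quad\text{for }\|u\|\le1.$$

Choose $\theta>0$ with $(\|C\|+1)\theta\le\epsilon/2$. We shall realize the system

$$\dot u=Cw+\xi^u,\qquad\dot w=\lambda\,(Bu+b-w-gw^++\xi^w),\tag{15}$$

with errors $\|\xi^u\|,\|\xi^w\|\le\theta/4$. Put $\tilde w=w-\psi(Bu+b)$. As long as

$$\|\tilde w\|\le\theta,\tag{16}$$

we have $\|\dot u-V(u)\|\le\epsilon$, as required. Moreover, when $|\tilde w_j|\ge\theta/2$,

$$\frac d{dt}|\tilde w_j|\le-\lambda\theta/4+\|B\|\big(\max\|V\|+\epsilon\big).$$

Fix an integer $\lambda$ that makes the right side negative. Write $v=(u,w)$. Under (15)–(16), $\|v\|$ and $\|\dot v\|$ are bounded by a constant $K_0$.

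*Step 2: the linear part.* Take one port of nominal price $a$ for each coordinate of $v$, and let

$$M=\begin{pmatrix}0&-C\\-B&I\end{pmatrix}.$$

By Lemma 6, some circuit has a response $M'$ with $K_0\|M'-M\|<\theta/12$. By continuity, we may assume that its weights are rational and that every node carries a class with law $f_1$. Let $\bar p$ be its nominal prices, $y^0$ its loads, and $A$ its matrix (14).

Choose $\Gamma$ for $A_{QQ}$ as above. The Lyapunov equation provides an inner product, with norm $|\cdot|_*$, and a constant $\nu>0$ such that

$$\langle\zeta,\Gamma A_{QQ}\zeta\rangle_*\ge\nu|\zeta|_*^2\quad\text{for all }\zeta.\tag{17}$$

Write the prices of the circuit as $\bar p+\delta(v,z)$, with $\delta$ still to be chosen. Put $\zeta=z+A_{QQ}^{-1}A_{QP}v$. Choose $\theta_1>0$ so that $\|A_{PQ}\zeta\|\le\theta/12$ whenever

$$|\zeta|_*\le\theta_1.\tag{18}$$

Assign gain $1$ to the $u$-ports, gain $\lambda$ to the $w$-ports, and gains $\Lambda\Gamma$ to $Q$. Choose the integer $\Lambda$ so that

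$$\Lambda\nu\theta_1/4>\max_{\|v'\|\le K_0}|A_{QQ}^{-1}A_{QP}v'|_*.$$

*Step 3: the nonlinear part.* For each $w$-port $j$, add a node $j'$ of capacity $x_0$, and a class of weight one with rate $x_j=f_2(p_j,p_{j'})$. The new node will act as a rate limiter. Put

$$\Delta_j=x_j-\min\{x_0,\ f_2(p_j,0)\}.$$

Choose $K_1$ with $f_2(0,K_1)\le x_0/2$. We impose the bounds

$$|\Delta_j|\le\delta^2,\qquad p_{j'}\le2K_1.\tag{19}$$

They imply $x_j=x_0-\delta gw_j^++o(\delta)$.

Give each $w$-port $j$ the capacity $y_j^0(\bar p)+x_0-\delta b_j$. Give every other node of the circuit its nominal load as capacity. For small $\delta$, all capacities and all circuit prices in our region are positive.

Allow an error of at most $\delta^2/8$ in the excess demand of every node. By differentiability at $\bar p$, the excess demands divided by $\delta$ are

$$\begin{aligned}(0,\ b-gw^+)-M'v-A_{PQ}\zeta+o(1)&\quad\text{on the ports},\\-A_{QQ}\zeta+o(1)&\quad\text{on }Q.\end{aligned}\tag{20}$$

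Here $o(1)\to0$ uniformly on the region as $\delta\to0$, because $(v,z)$ is bounded independently of $\delta$.

For small $\delta$, the first line gives (15), with total error at most $3\theta/12=\theta/4$. The second line gives

$$\dot\zeta=-\Lambda\Gamma\big(A_{QQ}\zeta+o(1)\big)+A_{QQ}^{-1}A_{QP}\dot v.$$

By (17) and the choice of $\Lambda$, for small $\delta$ the norm $|\zeta|_*$ decreases whenever it is at least $\theta_1/2$. Fix such a $\delta$, with $\delta^2<x_0$.

*Step 4: the limiters.* Add at $j'$ a class with law $f_1$, of rational weight so small that its load is at most $\delta^2/8$. Give $j'$ an integer gain $\Lambda'$. Then

$$\dot p_{j'}=\Lambda'[\,x_j-x_0+\xi'\,]^+_{p_{j'}},\qquad|\xi'|\le\delta^2/4.$$

In particular, $p_{j'}$ decreases whenever it is at least $K_1$.

Consider a time interval that starts with $|\Delta_j|=\delta^2/2$ and on which $|\Delta_j|\ge\delta^2/2$ throughout.

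- If $\Delta_j>0$, then the minimum in its definition equals $x_0$, since $x_j\le f_2(p_j,0)$. Hence $\dot p_{j'}\ge\Lambda'\delta^2/4$.
- If $\Delta_j<0$, then $p_{j'}>0$ and $x_j-x_0\le\Delta_j$. Hence $\dot p_{j'}\le-\Lambda'\delta^2/4$.

In both cases the interval has length at most $8K_1/(\Lambda'\delta^2)$. By monotonicity of $f_2$, the motion of $p_{j'}$ does not increase $\Delta_j$ in the first case, and does not decrease it in the second.

Also, $\Delta_j$ is Lipschitz in $p_j$, and $|\dot p_j|\le\delta K_0$. Therefore $|\Delta_j|\le\delta^2/2+O(1/\Lambda')$ on the interval. Fix $\Lambda'$ so that this bound is at most $3\delta^2/4$.

*Step 5: the ordinary network.* Apply Lemma 4 to the weighted network just built. This gives $\kappa$ and property (c). Choose one representative link in each node's set, and compute all the preceding variables from the representatives' prices. The links $l_1,\dots,l_n$ represent the $u$-ports. Our last bound is

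$$|p_l-p_{l'}|\le\theta_2\quad\text{for links }l,l'\text{ of the same node.}\tag{21}$$

Prices are bounded in the region, and the loads are Lipschitz there. So Lemma 4(i) lets us choose $\theta_2$ and $\eta$ with the following property. Under (6), with time rescaled by $\kappa$, the representatives obey the weighted dynamics with excess-demand errors at most $\delta^2/8$. Steps 1–4 therefore apply to them.

If $p_l>p_{l'}$ for two links of the same node, then Lemma 4(ii) and C3 give, in the original time,

$$\frac d{dt}(p_l-p_{l'})\le-\mu(p_l-p_{l'})+2\eta.$$

Reduce $\eta$ below $\mu\theta_2/4$. Then this difference decreases whenever it is at least $\theta_2/2$.

Let $O$ be the set of prices at which $\|u\|<1$ and every quantity in (16), (18), (19) and (21) is less than half its bound. This set is relatively open. For any $u$ in the open cube, we can take $\tilde w=0$ and $\zeta=0$, choose $p_{j'}<K_1$ with $\Delta_j=0$, and give equal prices to the links of each node. This proves (a).

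Finally, start in $O$. While the state is in the region, the estimates above keep every quantity in (16), (18), (19) and (21) at or below three quarters of its bound. By continuity, the state stays in the region until $\|u\|=1$. Step 1 then gives (b). ∎
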